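# Subquadratic Kernels for String Matching with Gaps

Claude

*Autonomous unpublished manuscript*

We show that string kernels which match $p$ substrings of unbounded length, separated by gaps of unbounded length, can be evaluated exactly in time $O(n^{2-c/(p\log 2p)})$, where $c>0$ is an absolute constant. This holds over any alphabet and for all finite-state weights. More generally, the forward algorithm of an alignment model takes truly subquadratic time once the number of turns in an alignment is bounded.

We also determine what dynamic programming without subtraction can achieve. For the position-weighted subsequence kernel of order $p$, its exponent is exactly $2-2^{1-p}$. None of these results depends on a complexity hypothesis.

## 1 Introduction

Related sequences seldom agree in one unbroken stretch. Homologous proteins share several conserved regions with unrelated material between them, and paraphrases share several phrases. A kernel for such data should match substrings across gaps, at a cost below that of filling an alignment table.

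Vishwanathan and Smola (2004) evaluate the weighted sum over all common *contiguous* substrings in linear time, and note that their method does not extend to inexact matches. The lack of a comparable general method is raised again by Hofmann et al. (2008).

The basic kernel with gaps is the order-$p$ subsequence kernel of Lodhi et al. (2002), which takes $O(pn^2)$ time. Sparse methods help when few pairs of letters agree (Rousu and Shawe-Taylor, 2005; Bellaouar et al., 2015), and explicit features help when the alphabet is small. Neither improves the quadratic worst case. The closest result is due to Banerjee et al. (2024), who *maximize* the total length of a constant number of ordered common substrings in truly subquadratic time. Their saving in the exponent decays exponentially with the number of substrings. We know of no earlier truly subquadratic bound for the sum over all such matches.

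We prove three results.

- The sum over all alignments with at most $h$ straight segments can be computed in time $O(n^{2-c/(h\log h)})$ for every fixed alignment model (Theorem 5). This covers the subsequence kernel and the gapped all-substrings kernel.
- The subsequence kernel, and its analogues for $\ell$-grams and subtrees with arbitrary weights, can be computed without subtraction in time $O(n^{2-2^{1-p}}\log^2 n)$ (Theorem 8).
- With position weights, every subtraction-free computation needs $\Omega(n^{2-2^{1-p}})$ additions (Theorem 9). For large $p$ the first algorithm therefore beats every such dynamic program, with an exponentially larger saving in the exponent.

The main idea is as follows. Cut the alignment table into $b\times b$ blocks, as in Masek and Paterson (1980), and separate rare from frequent substrings, as Abrahamson (1987) does for letters. Few blocks contain a rare match. In all other blocks, each entry of the boundary-to-boundary transfer matrix is a short scalar product of a vector that depends only on $x$ and a vector that depends only on $y$. These matrices are together as large as the table. We show how to apply each to its own input vector without writing them down.

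Two recent discoveries make this possible: the treatment of thin matrix products by Alman and Vassilevska Williams (2026), and the faster hyperclique algorithms of Fischer (2026), Alman et al. (2026) and Chan et al. (2026). Lemmas 1 and 2 give the forms we need. We prove both for completeness and claim no originality for them.

**Outline.** Section 2 defines the kernels. Section 3 develops the algebraic tool, and Section 4 proves the main theorem. Section 5 treats dictionary weights and subtraction-free computation. Section 6 deals with training and prediction, and Section 7 concludes.

## 2 Kernels

Throughout, $x$ and $y$ are strings of length at most $n$ over an ordered alphabet of any size. We write $[N]=\{1,\dots,N\}$ and take logarithms to base 2. Weights lie in a field of characteristic zero unless stated otherwise. As in the usual quadratic bound, an arithmetic operation costs one unit of time. The parameters $p$ and $h$ are fixed, and implied constants may depend on them. All algorithms are deterministic.

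### 2.1 Gapped String Kernels

For a tuple $s=(s_1,\dots,s_p)$ of nonempty strings, called *pieces*, define

$$\phi_s(x)=\sum_{x=u_0s_1u_1\cdots s_pu_p}\lambda^{|u_1|+\dots+|u_{p-1}|},\qquad k_p(x,y)=\sum_s w_{s_1}\cdots w_{s_p}\,\phi_s(x)\,\phi_s(y).\tag{1}$$

The gaps $u_r$ may be empty. For real $\lambda$ and nonnegative $w$, this kernel is positive semidefinite. It has several familiar special cases.

- For $p=1$ it is the kernel of Vishwanathan and Smola (2004).
- If only single letters have nonzero weight, it is the subsequence kernel.
- If $w_t=\mu^{|t|}$, it counts chains of $p$ common substrings of all lengths.
- If $x$ and $y$ are bracket encodings of trees and only encodings of complete subtrees have nonzero weight, it counts matching left-to-right sequences of $p$ disjoint subtrees.

Pieces of unbounded length can encode a large alphabet, so the problem remains nontrivial for DNA.

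### 2.2 Alignment Kernels

An *alignment* is a lattice path from $(0,0)$ to $(|x|,|y|)$. An *alignment model* with $d$ states assigns a $d\times d$ matrix to each step:

- $H_i$ to a horizontal step $(i-1,j)\to(i,j)$;
- $V_j$ to a vertical step $(i,j-1)\to(i,j)$;
- $D_a$ to a diagonal step $(i-1,j-1)\to(i,j)$, which is allowed only if $x_i=y_j=a$.

Thus gap weights may depend on position, while match weights depend on the letter. The weight of an alignment is the product of an initial row vector, the matrices of its steps, and a final column vector. A *segment* is a maximal run of steps in one direction. We let $K_h(x,y)$ be the total weight of all alignments with at most $h$ segments.

This is a form of rational kernel (Cortes et al., 2004). States can express affine gap penalties. Over a fixed alphabet they can also score a mismatch, as one horizontal and one vertical step.

Suppose that $w$ is computed by a weighted automaton with $d_0$ states. Examples are constant weights, exponential decay, weights on single letters, and arbitrary length weights supported on lengths below $d_0$. Then (1) equals $K_{3p+2}$ for a model with $O(d_0)$ states. The model has one copy of the automaton for each piece and two states for each gap. These two states force the horizontal steps of a gap to precede its vertical steps, so that each term of (1) is counted once.

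## 3 Many Small Matrix–Vector Products

An *$(N,b,R)$ batch* consists of arrays $A,B$ and row vectors $U_{IJ}$ of length $b$, for $I,J\in[N]$. The arrays define $b\times b$ matrices

$$M_{IJ}(i,j)=\sum_{u=1}^{R}A(I,i,j,u)\,B(J,i,j,u).\tag{2}$$

The task is to compute all products $U_{IJ}M_{IJ}$. We need a running time polynomially below $N^2b^2$, even when $R$ is a large power of $b$.

We use two classical facts.

- **Rectangular products** (Coppersmith, 1982). A matrix product with dimensions $N$, $N$ and at most $N^{1/6}$, in any order, takes $N^{2+o(1)}$ operations.
- **Derivatives** (Baur and Strassen, 1983). A straight-line program for a polynomial can be extended, at a constant factor in cost, to compute all its first partial derivatives.

### 3.1 Rank One

The case $R=1$ is the arithmetic form of finding a 4-clique in a 3-uniform hypergraph. The proof interpolates parity on a window of typical weights. This device comes from work on non-rigidity (Alman and Williams, 2017); Fischer et al. (2026) likewise combine a sparse part with a low-rank part handled by rectangular products.

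**Lemma 1.** *A $(b,b,1)$ batch can be solved in time $O(b^{4-\delta})$, where $\delta=1/4000$.*

**Proof.** Introduce variables $W(I,J,j)$ and put

$$P(I,J,i,j)=A(I,i,j)B(J,i,j),\qquad Q(I,J,i,j)=U(I,J,i)W(I,J,j).$$

The required outputs are the derivatives of $\sum PQ$ with respect to $W$. It therefore suffices to compute this sum.

By padding, assume $b=2^{25m}$. Split each index into $m$ low bits and a high part in $[G]$, where $G=2^{24m}$. For fixed high parts, $P$ and $Q$ are vectors in $E^{\otimes m}$. Here the $t$-th copy of the 16-dimensional space $E$ is indexed by the bits $(I_t,J_t,i_t,j_t)$.

Let $\pi_t$ exchange $(I_t,J_t)$ with $(i_t,j_t)$, and let $\pi_T=\prod_{t\in T}\pi_t$. On $E$ this exchange has an orthogonal rational eigenbasis, with ten eigenvalues $+1$ and six eigenvalues $-1$. Take the product basis of $E^{\otimes m}$. The operator $\Omega=\sum_t(1-\pi_t)/2$ multiplies a basis vector by its number $\omega$ of $-1$ factors, and $\pi_{[m]}$ multiplies it by $(-1)^\omega$.

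Choose a polynomial $g$ of degree at most $m/10$ with $g(\omega)=(-1)^\omega$ for all integers satisfying $|\omega-3m/8|\le m/20$. Set $S=\pi_{[m]}g(\Omega)$ and write

$$\langle P,Q\rangle=\langle P,SQ\rangle+\langle P,(1-S)Q\rangle .$$

*First term.* The operator $S$ is a linear combination of the $\pi_T$ with $|T|\ge0.9m$, of which there are at most $2^{m/2}$. Fix $T$ and all bits outside $T$. Displaying only the bits in $T$, the contribution to $\langle P,\pi_TQ\rangle$ is

$$\sum_{i,j}\Big(\sum_I A(I,i,j)\,U(i,j,I)\Big)\Big(\sum_J B(J,i,j)\,W(i,j,J)\Big).$$

This costs $O(8^{|T|})$ operations in place of $16^{|T|}$. The total cost is $O(b^4\,2^{-0.4m})$.

*Second term.* The operator $1-S$ is diagonal in the product basis and vanishes when $\omega$ lies in the window. By Hoeffding's inequality, at most $2\cdot16^m e^{-m/200}$ basis vectors $v$ remain. The second term is a linear combination of the products $\langle v,P\rangle\langle v,Q\rangle$ for these $v$.

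Fix $v$ and the high parts of $i,j$. The values $\langle v,P\rangle$, for all high parts of $I,J$, are the entries of a $G\times16^m\times G$ matrix product. Since $16^m=G^{1/6}$, they cost $G^{2+o(1)}$. The same applies to $Q$ with the two index pairs exchanged. Each $v$ thus costs $G^{4+o(1)}$, and the total is $b^{4+o(1)}e^{-m/200}$.

The coefficients of both linear combinations depend only on $|T|$ or $\omega$ and take negligible time to compute. Both costs are $O(b^{4-\delta})$. ∎

### 3.2 Reducing the Rank

The next lemma restates the idea of Alman and Vassilevska Williams (2026), which rests on an identity of Schönhage (1981).

**Lemma 2.** *Let $1\le t\le m$, $R=4^m$ and $q=(9em/t)^t$. In time $2^{O(m)}$ one can construct an integer $N_0=2^{O(m)}$ and a set $\mathcal T$ of bilinear forms in an $N_0\times R$ matrix $X$ and an $R\times N_0$ matrix $Y$, such that*

1. *$|\mathcal T|\le4(m+1)2^{-t}N_0^2$;*
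2. *every entry of $XY$ is an explicitly given sum of at most $q$ terms, each either a member of $\mathcal T$ or the product of a linear form in $X$ and a linear form in $Y$.*

**Proof.** Take *outer* variables $\xi_k,\eta_l$ for $k,l\in[3]$ and *inner* variables $\xi_{kl},\eta_{kl}$ for $k,l\in[2]$. Extend the inner variables by

$$\xi_{k3}=\eta_{3l}=0,\qquad \xi_{3l}=-\xi_{1l}-\xi_{2l},\qquad \eta_{k3}=-\eta_{k1}-\eta_{k2}.$$

Define ten products

$$P_{kl}=(\xi_k+\xi_{kl})(\eta_l+\eta_{kl}),\qquad P_0=-\Big(\sum_k\xi_k\Big)\Big(\sum_l\eta_l\Big).$$

Their sum is $P_*=\sum_{k,l\le2}\xi_{kl}\eta_{kl}$. Also, $\xi_k\eta_l$ is the only monomial of $P_{kl}$ without an inner variable.

Let $L=19m$. A word $\tau$ of length $L$ over the symbols $0$, $*$ and the nine pairs $kl$ defines a bilinear form $P_\tau=P_{\tau_1}\otimes\dots\otimes P_{\tau_L}$. Its left and right variables are $L$-tuples of the original variables. Set to zero every such variable that does not have exactly $m$ inner components.

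Call $\tau$ an *output word* if it has exactly $m$ stars and no zero. In a surviving monomial of such a $P_\tau$, both variables are inner at the stars, and hence outer everywhere else. So the output words with a given set of stars are exactly the entries of a $3^{L-m}\times4^m\times3^{L-m}$ matrix product. The $K=\binom Lm$ sets of stars give products in disjoint variables.

Let $N_0=\lfloor\sqrt K\rfloor\,3^{L-m}$. Cut $XY$ into $\lfloor\sqrt K\rfloor^2$ square blocks, assign one set of stars to each block, and substitute the corresponding entries of $X$ and $Y$. Set unused variables to zero. Every entry of $XY$ is now $P_\tau$ for an output word $\tau$, and $K9^{L-m}\le4N_0^2$.

Expand an output word by repeatedly replacing its leftmost star with the sum of the other ten symbols. Stop a branch when it has no star left, or when $t$ stars have been replaced by pairs. A terminal word is determined by which stars became pairs and by those pairs. There are therefore at most $\sum_{k\le t}\binom mk9^k\le q$ terms.

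A terminal word without stars is a product of two linear forms. Any other terminal word has exactly $m-t$ symbols in $\{0,*\}$, with all zeros before all stars. Let $\mathcal T$ consist of the forms of all words of this shape. Then

$$|\mathcal T|\le(m+1)\binom L{m-t}9^{L-m+t}\le(m+1)K9^{L-m}\Big(\frac{9m}{L-m+1}\Big)^t\le4(m+1)2^{-t}N_0^2 .$$

All words and coefficients can be listed in time $2^{O(m)}$. ∎

### 3.3 Arbitrary Polynomial Rank

We now combine the two lemmas. Product terms lead to batches of rank one. The forms in $\mathcal T$ lead to matrices that are shared by many vectors, so that matrix multiplication applies.

**Lemma 3.** *There are absolute constants $c_1,C>0$ such that, for every fixed integer $\kappa\ge2$, an $(N,b,b^\kappa)$ batch with $N\ge b^{C\kappa}$ can be solved in time $N^{2+o(1)}\,b^{2-c_1/\log\kappa}$.*

**Proof.** Assume $b$ is large. Apply Lemma 2 with

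$$m=\lceil(\kappa/2)\log b\rceil,\qquad t=\lfloor c_1\log b/\log\kappa\rfloor,$$

and pad the inner dimension to $R=4^m$. Since $m/t\le\kappa^2/c_1$, we have

$$\log q\le c_1\big(2+\log(9e/c_1)\big)\log b .$$

A sufficiently small $c_1$ thus gives $2^t\le q\le b^{\delta/2}$.

Write $I=(I_1,I_0)$ and $J=(J_1,J_0)$, where $I_0,J_0\in[N_0]$ and $I_1,J_1\in[N_1]$, with $N_1=\lceil N/N_0\rceil$. For sufficiently large $C$, we have $N_1\ge(N_0R)^6$ and the construction of Lemma 2 takes time $O(N)$.

For fixed $I_1,J_1,i,j$, the entries $M_{IJ}(i,j)$ form a product $XY$. Here $X$ depends only on $(I_1,i,j)$, and $Y$ only on $(J_1,i,j)$. We use the same decomposition for all these products.

*Product terms.* Fix $(I_0,J_0)$ and one of its product terms. It contributes $A'(I_1,i,j)B'(J_1,i,j)$ to $M_{IJ}(i,j)$, for arrays $A',B'$ that take $O(N_1b^2N_0R)=O(N_1^2)$ time to compute. This is an $(N_1,b,1)$ batch. Cutting it into $\lceil N_1/b\rceil^2$ instances of Lemma 1 solves it in time $O(N_1^2b^{2-\delta})$. There are at most $N_0^2q$ such terms, so their total cost is $O(N^2q\,b^{2-\delta})$.

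*Shared terms.* For each $\tau\in\mathcal T$ and each $(I_1,J_1)$, let $M^\tau_{I_1J_1}$ be the $b\times b$ matrix with entries $\tau(X,Y)$. For fixed $\tau,i,j$, these entries form a matrix product with inner dimension $N_0R\le N_1^{1/6}$. Its factors take $O(N_1(N_0R)^2)$ time to prepare. All the shared matrices therefore cost

$$|\mathcal T|\,b^2N_1^{2+o(1)}\le N^{2+o(1)}b^2\,2^{-t}.$$

Suppose $\tau$ occurs in the decompositions of $n_\tau$ pairs $(I_0,J_0)$. Then each $M^\tau_{I_1J_1}$ must be multiplied by $n_\tau$ vectors. Taking these in groups of $\lfloor b^{1/6}\rfloor$ costs $(1+n_\tau b^{-1/6})\,b^{2+o(1)}$, including adding the results to the outputs. Since $\sum_\tau n_\tau\le N_0^2q$, the total is $N^{2+o(1)}b^2(2^{-t}+q\,b^{-1/6})$.

Finally, $q\,b^{-1/6}\le q\,b^{-\delta}\le1/q\le2^{-t}=O(b^{-c_1/\log\kappa})$. ∎

## 4 Efficient Kernel Computation

### 4.1 Blocks

Fix $h\ge2$. Let $b=\lfloor n^{1/(C'h)}\rfloor$, where $C'$ is a sufficiently large absolute constant, and let $N=\lceil(n+1)/b\rceil$. Assume that $n$ is large and, for now, that $d\le b$. Pad both strings to length $Nb$ with letters that match nothing and have zero matrices.

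The *mode* of a partial alignment consists of its current state, the direction of its last step, and a counter holding its number of segments. The empty path has counter 0, and we discard paths whose counter exceeds $h$. There are $O(d)$ modes. The ordinary dynamic program keeps one weight for each point and mode, and spends $O(d^2)$ time per point.

Partition the lattice points into $N^2$ blocks of size $b\times b$. A path enters a block at a point of its first row or column, and leaves it to one of $2b+1$ outside points. The *input vector* of a block lists the total weight of entering paths for each entry point and mode. The initial vector at the origin counts as an input. The *output vector* is defined in the same way for leaving paths. It is the input vector times a *transfer matrix*, both of whose dimensions are $O(bd)$.

**Lemma 4.** *In time $O(n^2/b)$ one can mark at most $n^2/b^3$ blocks and compute arrays $A,B$ such that the transfer matrix of every unmarked block $(I,J)$ has the form (2), with $R=b^{6h}$.*

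**Proof.** Call a nonempty string of length at most $b$ *frequent* if it occurs at least $n/b^3$ times in the unpadded $y$, and *rare* otherwise. At most $b^3$ strings of each length are frequent, so at most $b^4$ are frequent in all. Sorting the substrings of length at most $b$ gives their names and occurrence lists.

For each position $i$ of the unpadded $x$, take the shortest rare string starting there, if one exists. For each position $j$ at which it starts in $y$, mark the block containing $(i-1,j-1)$. This marks at most $n^2/b^3$ blocks. Within an unmarked block, every run of diagonal steps spells a frequent string, since otherwise its shortest rare prefix would have marked the block.

Now fix an entry of the transfer matrix. This fixes an entry point and an exit point, in coordinates relative to the block, and two modes. Cut a contributing path into its at most $h$ maximal straight parts. Its *signature* lists the direction and final state of each part, together with the string spelled by each diagonal part. For unmarked blocks the number of possible signatures is at most

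$$\sum_{k\le h}\big(d(b^4+2)\big)^k\le b^{6h}.$$

The signature and the fixed entry determine whether the modes are consistent. They also determine whether the last step is the first to leave the block, since this depends only on the exit point and the last direction. Discard signatures that fail either test.

For a remaining signature, the path is specified by the positive lengths of its horizontal and vertical parts. The horizontal parts and the prescribed diagonal strings must tile the prescribed interval of $x$. The vertical parts and the same strings must tile the prescribed interval of $y$. These two conditions are independent.

The weight also separates. A horizontal part contributes an entry of a product of matrices $H_i$, and a vertical part an entry of a product of matrices $V_j$. The contribution of a diagonal part is fixed by the signature. Hence the sum over all paths with signature $u$ is a factor depending on $I$ times a factor depending on $J$. These factors are the entries of $A$ and $B$.

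Enumerating the lengths computes all of them in time $nb^{O(h)}$, which is $O(n^2/b)$ for sufficiently large $C'$. ∎

### 4.2 The Main Theorem

Lemma 3 needs all its vectors at once, whereas the input of a block depends on earlier blocks. We resolve this by processing paths in order of their counters.

**Theorem 5.** *There is an absolute constant $c>0$ such that, for every fixed $h\ge2$ and every alignment model with $d$ states, $K_h(x,y)$ can be computed exactly in time*

$$O\big(d^3\,n^{2-c/(h\log h)}\big).$$

**Proof.** If $d>b$, the ordinary dynamic program takes time $O(d^2n^2)\le O(d^3n^2/b)$, which suffices. Otherwise apply Lemma 4. Also precompute the products of the matrices $H_i$, of the $V_j$, and of the $D_{x_i}$ over all intervals of length at most $b$.

For $k=1,\dots,h$ we compute the input and output entries with counter $k$ in all blocks, given those with smaller counters. The only inputs with counter 0 are at the origin. Each round has two stages.

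*Paths whose counter increases in the block.* These come from inputs with counter below $k$, which are known for all blocks. Set the other inputs to zero and cut the matrices of Lemma 4 into $O(d^2)$ submatrices of size $b\times b$. Apply Lemma 3 with $\kappa=6h$ to each, and read the outputs with counter $k$. The condition $N\ge b^{6Ch}$ holds for sufficiently large $C'$. The cost is

$$d^2\,n^{2+o(1)}\,b^{-c_1/\log 6h}.$$

In marked blocks, discard the result and run the ordinary dynamic program on the same inputs. This costs $O(d^2b^2)$ per block and $O(d^2n^2/b)$ in all.

*Paths whose counter stays at $k$.* Such a path continues straight through the block in the direction in which it entered. Its matrix is one of the precomputed products. For a diagonal we must also check that two substrings agree, which we do by comparing their names.

Sweep through the blocks in row-major order. At each block, collect the inputs with counter $k$ from its three predecessors, send them straight through, and add them to the outputs of the first stage. This costs $O(d^2b)$ per block and $O(d^2n^2/b)$ in all.

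Every path leaving a block with counter $k$ is counted in exactly one stage. By induction on $k$ and on the sweep order, all inputs and outputs are correct. Finally, run the dynamic program in the block containing $(|x|,|y|)$ and apply the final vector. Since $b=\Theta(n^{1/(C'h)})$, the bound follows for a sufficiently small absolute $c$. ∎

The model of Section 2.2 gives the following, after decreasing $c$.

**Corollary 6.** *If $w$ is computed by a weighted automaton with $d_0$ states, then the gapped kernel (1) can be evaluated in time $O(d_0^3\,n^{2-c/(p\log 2p)})$.*

## 5 Weights and Dynamic Programming

In this section we add position weights to (1). A placement of the pieces at positions $i_1,\dots,i_p$ of $x$ receives the extra factor $\prod_rf_r(i_r)$. A placement at $j_1,\dots,j_p$ in $y$ receives $\prod_rg_r(j_r)$. The gap weight $\lambda$ may also depend on the position skipped.

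### 5.1 Dictionary Weights

Suppose that $w$ is arbitrary on a *prefix-free* dictionary and zero elsewhere. Letters, $\ell$-grams and bracket encodings of subtrees are examples. At most one dictionary word starts at each position. We assume that its length, weight and an integer name of size $O(n)$ are given. In these examples a suffix tree supplies the names.

**Lemma 7.** *Fix the words of some consecutive pieces, possibly none. Let $A(i,i')$ be the total weight of the ways to tile $x_{i+1}\cdots x_{i'}$ with these words and their surrounding gaps, and define $B(j,j')$ likewise for $y$. If $F$ is supported on $z$ given points, then*

$$\sum_{i,j}F(i,j)\,A(i,i')\,B(j,j')$$

*can be evaluated at $z$ given points $(i',j')$ in time $O((n+z)\log^2n)$, without subtraction.*

**Proof.** Suppose there are $k$ words, of total length $\ell$. Let node $(t,a)$ mean that the first $a$ words have been placed and that the current position is $t$ plus their total length. Skipping a letter is an edge $(t,a)\to(t+1,a)$. Placing the next word, where it occurs, is an edge $(t,a)\to(t,a+1)$. Then $A(i,i')$ is the total weight of paths from $(i,0)$ to $(i'-\ell,k)$.

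Halve the range of $t$ recursively. If $i<i'-\ell$, exactly one interval has these two numbers in different halves. Every path between the two nodes uses exactly one of the $k+1$ edges joining those halves. This part of $A$ is therefore a sum of $k+1$ rank-one matrices, whose factors are found by one sweep over each half. The pairs with $i=i'-\ell$ form a diagonal.

It follows that $A=A_1A_2$, with $O(\log n)$ entries in each row of $A_1$ and each column of $A_2$. Factor $B=B_1B_2$ in the same way. Multiplying $F$ by $A_1\otimes B_1$ produces $O(z\log^2n)$ terms. Combine equal indices by radix sorting. Each requested output then reads $O(\log^2n)$ values, and these requests are also served by sorting. ∎

**Theorem 8.** *For arbitrary weights on a prefix-free dictionary, $k_p(x,y)$ can be computed over any commutative semiring in time $O(n^{2-2^{1-p}}\log^2n)$.*

**Proof.** Let $\theta=\lceil n^{2^{1-p}}\rceil$. The *level* of a word occurring in $y$ is the least $k\ge1$ such that it occurs there at least $n/\theta^k$ times. There are at most $2^{p-1}$ levels. Level $k$ contains at most $\theta^k$ words, and at most $n^2/\theta^{k-1}$ pairs $(i,j)$ start a common word of that level.

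Treat each of the constantly many assignments of levels to pieces separately. Sort the assigned levels as $k_1\le\dots\le k_p$, and let $S_a=k_1+\dots+k_a$. Let $a$ be the least index in $\{0,\dots,p-2\}$ with $k_{a+1}\ge S_a+2$, or $a=p-1$ if there is none. For $r<a$ we have $S_{r+1}\le2S_r+1$, so $S_a\le2^a-1$.

Call the $a$ pieces of lowest level *heavy*. The number of ways to choose their words is at most

$$R=\theta^{S_a}\le\theta^{2^{p-1}-1}=O(n/\theta).$$

Suppose $a=p-1$. For each choice of the heavy words, a forward and a backward pass give the weight of placing the remaining piece at each position. Sum these weights by word in each string and take the weighted scalar product. The total time is $O(nR)=O(n^2/\theta)$.

Suppose $a<p-1$. Every other piece has level at least $S_a+2$, and hence at most $z=n^2/(R\theta)$ matching pairs, which we list. Propagate weights from $(0,0)$ through the lists of these pieces, in their order in the chain, to $(|x|,|y|)$. Between consecutive lists, apply Lemma 7 for each choice of the intervening heavy words. The time is $O(R(n+z)\log^2n)=O(n^2\theta^{-1}\log^2n)$. ∎

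For $p=1,2,3,4$ the exponents are $1$, $3/2$, $7/4$ and $15/8$.

### 5.2 A Matching Lower Bound

For single letters with $w=\lambda=1$, the kernel is the polynomial

$$\sum_{\substack{i_1<\dots<i_p,\ \ j_1<\dots<j_p\\ x_{i_r}=y_{j_r}\text{ for all }r}}\ \prod_{r=1}^p f_r(i_r)\,g_r(j_r).\tag{3}$$

We model a subtraction-free dynamic program as a *monotone circuit* in the position weights, using addition, multiplication and nonnegative constants. The circuit may depend arbitrarily on $x$ and $y$, so all indexing of the strings is free. The algorithm of Theorem 8 is such a circuit.

We use a theorem of Schnorr (1976). Suppose a polynomial has $Z$ monomials, and a monomial of it divides the product of two of its monomials only if it equals one of the two. Then every monotone circuit for it has at least $Z-1$ additions. Our construction hides a clique polynomial in (3), in the spirit of Lincoln et al. (2018).

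**Theorem 9.** *For every fixed $p$ and all large $n$, there are strings of length at most $n$ for which every monotone circuit computing (3) has $\Omega(n^{2-2^{1-p}})$ additions.*

**Proof.** For $r<p$, let $\alpha_r$ and $\beta_r$ range over sets of size $N^{2^{p-1-r}}$. Let $\zeta$ range over $[N]$. The letters of *type* $r<p$ are the triples $(r,\alpha_r,\beta_r)$, and those of type $p$ are the pairs $(p,\zeta)$.

Let $X_p=Y_p$ list the letters of type $p$. Writing products for concatenation, define

$$X_r=\prod_{\alpha_r}\Big[\Big(\prod_{\beta_r}(r,\alpha_r,\beta_r)\Big)X_{r+1}\Big],\qquad Y_r=\prod_{\beta_r}\Big[\Big(\prod_{\alpha_r}(r,\alpha_r,\beta_r)\Big)Y_{r+1}\Big].$$

Take $x=X_1$ and $y=Y_1$. A position of type $r<p$ is specified by $(\alpha_1,\dots,\alpha_r,\beta_r)$ in $x$, and by $(\beta_1,\dots,\beta_r,\alpha_r)$ in $y$. A position of type $p$ is specified by $\zeta$ together with all the $\alpha$'s in $x$, or all the $\beta$'s in $y$. Each type has $N^{2^{p-1}}$ positions in each string.

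Set $f_r$ and $g_r$ to zero at positions not of type $r$. For a position $i$ of type at least $r$, let $\rho_r(i)$ be the ordinal number, in its string, of the depth-$r$ square bracket containing it. Give each remaining monomial the cost

$$\sum_{r<p}\big(\rho_r(i_{r+1})-\rho_r(i_r)+\rho_r(j_{r+1})-\rho_r(j_r)\big).$$

Every difference is nonnegative. The cost is zero exactly when, in both strings, the $r$-th and $(r+1)$-st positions share their depth-$r$ bracket for every $r$. This condition itself implies that the positions increase. Since the letters must also agree, the monomials of cost zero correspond bijectively to the values of

$$(\alpha_1,\beta_1,\dots,\alpha_{p-1},\beta_{p-1},\zeta).$$

There are $N^{2^p-1}$ of them.

The cost of a monomial is a sum of real costs attached to its variables. We can therefore extract the part of least cost as in Jerrum and Snir (1982): at each addition, delete an input whose least cost exceeds that of the other. No cancellation occurs, so the resulting circuit computes exactly the monomials of cost zero.

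In each such monomial, any two coordinates are specified together by a single variable. For $\alpha_r$ and $\beta_s$, use $f_s$ if $r\le s$ and $g_r$ otherwise. For all other pairs, use $f_p$ or $g_p$.

Suppose a monomial differs from one monomial in some coordinate, and from a second in some possibly different coordinate. Its variable specifying both coordinates occurs in neither, so it does not divide their product. Schnorr's theorem gives at least $N^{2^p-1}-1$ additions. Taking the largest $N$ with $pN^{2^{p-1}}\le n$ proves the claim. ∎

Theorem 5 also computes (3). Insert a dummy letter before each letter, using different dummies in $x$ and $y$, and charge each position weight to the step that skips the preceding dummy. So, for all sufficiently large $p$, subtraction gives a polynomial speedup for this kernel.

## 6 Optimization and Prediction

Prediction with a support vector machine, and each step of gradient-based training, require the product of a kernel matrix with a vector. The whole product can be obtained at the cost of one evaluation on long strings.

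**Corollary 10.** *Let $x^1,x^2,\dots$ and $y^1,y^2,\dots$ be nonempty strings of total length $n$, and let coefficients $\alpha_i$ be given. All the sums $\sum_i\alpha_ik_p(x^i,y^j)$ can be computed together within the bound of Corollary 6, after decreasing $c$. For a prefix-free dictionary they can be computed within the bound of Theorem 8.*

**Proof.** Form $x=\#x^1\#x^2\cdots\#$ and $y=\natural y^1\natural y^2\cdots\natural$ with two new letters, and introduce variables $\gamma_j$. We first compute

$$\sum_{i,j}\alpha_i\gamma_j\,k_p(x^i,y^j).$$

For Corollary 6, add four states to the alignment model.

1. The first skips along $x$ and is left on the separator before some $x^i$, with weight $\alpha_i$.
2. The second skips along $y$ and is left on the separator before some $y^j$, with weight $\gamma_j$. The original model then starts with its initial weights. It cannot consume $\natural$, and on consuming $\#$ it passes to the third state with its final weights.
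3. The third skips along $x$ and can be left only by consuming $\natural$.
4. The fourth skips along $y$ and is the only accepting state.

This adds at most four segments.

For Theorem 8, put $\alpha_i$ into $f_1$ and $\gamma_j$ into $g_1$, and give the separators weight zero in the inner gaps.

In both algorithms the sequence of arithmetic operations is independent of the $\gamma_j$. The derivatives with respect to the $\gamma_j$ are the required sums, and they cost only a constant factor more. ∎

## 7 Conclusion

A bounded number of gaps does not force a string kernel to take quadratic time, whatever the alphabet and however long the matches and gaps are. Without subtraction, each additional piece exactly halves the possible saving in the exponent of the position-weighted subsequence kernel. With subtraction, a saving of order $1/(p\log p)$ remains.

Theorem 5 is an asymptotic result: its constant $c$ is very small, and we report no experiments. The algorithm of Theorem 8 uses only sweeps and sorting and has the better exponent for small $p$. Neither theorem covers arbitrary weights on all substring lengths. It also remains open whether the saving can be made independent of the number of gaps.
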